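# THE SYMMETRIC PROXIMAL ALTERNATING PREDICTOR-CORRECTOR METHOD FOLLOWS THE SUBGRADIENT FLOW WITH THE OPTIMAL ORDER 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric proximal alternating predictor-corrector (SPAPC) method minimizes $f(x)+h(Ax)$ with a primal step $r$, a dual step $\delta$ and an extrapolation parameter $\theta$. We ask which path its iterates take. For Lipschitz $h$, we prove that they follow the exact proximal gradient method with step $(1+\theta)r$. After $K$ iterations, the leading term of the deviation is at most of order $((r/\delta)\log K)^{1/3}$, and neither the exponent nor the logarithm can be improved. With $r\delta$ fixed, SPAPC approximates the subgradient flow with order exactly $2/3$. This order is optimal: every deterministic method that uses $N$ products with $A$ or $A^T$ has worst-case error $\Omega(N^{-2/3})$ for the flow, even if it knows $h$ completely.

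**Key words.** Saddle-point problem, Proximal alternating predictor-corrector, Subgradient flow, Error estimate, Oracle complexity.

**MSC codes.** 90C25, 65K10, 65J08, 68Q25

## 1. Introduction.

The subject of this paper is the saddle-point problem

$$\min_{x\in\mathbb R^n}\max_{s\in\mathbb R^m}\ f(x)+s^TAx-h^*(s). \tag{1.1}$$

Here $f$ is convex with an $L_f$-Lipschitz gradient, $h$ is convex and $G$-Lipschitz, and $L_f,G>0$. We assume that $F=f+h\circ A$ has a minimizer. Fused Lasso and total variation models are of this type.

The basic dynamics associated with $F$ is the subgradient flow

$$\dot X(t)\in-\partial F(X(t)), \tag{1.2}$$

whose usual discretization is the proximal gradient method

$$y^{k+1}=\mathrm{Prox}_{\tau h\circ A}\big(y^k-\tau\nabla f(y^k)\big). \tag{1.3}$$

With exact resolvents, the implicit Euler scheme approximates (1.2) to first order [14, 16]. However, the proximal operator of $h\circ A$ is rarely explicit. Solvers for the total variation flow therefore run an inner iteration to a prescribed tolerance at each time step [1].

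The proximal alternating predictor-corrector (PAPC) method [5, 7, 11] needs no inner iteration. Zhou and Ma [18] added an extrapolation step to it and obtained

$$\text{(SPAPC)}\quad\begin{cases}\tilde x^{k+1}=x^k-r\nabla f(x^k)-rA^Ts^k,\\ \bar x^{k+1}=\tilde x^{k+1}+\theta(\tilde x^{k+1}-x^k),\\ s^{k+1}=\mathrm{Prox}_{\delta h^*}(s^k+\delta A\bar x^{k+1}),\\ x^{k+1}=\bar x^{k+1}-rA^T(s^{k+1}-s^k).\end{cases} \tag{1.4}$$

PAPC is the case $\theta=0$. We take $\|s^0\|\le G$ and work under their convergence condition, with equality allowed in its first part:

$$r\delta\|A\|^2\le1,\qquad \theta>-1,\qquad \chi:=1-\theta-\frac{rL_f}2>0. \tag{1.5}$$

The existing theory proves convergence to some saddle point, with rates for residuals and gaps [6, 10, 18]. Chen and Loris [4] interpret PAPC as (1.3) with one warm-started inner iteration, but they do not bound the distance between the two sequences. Continuous models of primal-dual methods [12, 17] let both steps tend to zero, which gives a saddle flow instead of (1.2). For linear constraints, (1.4) resembles the pressure-correction schemes of fluid dynamics, whose error analysis assumes a multiplier that is smooth in time [8]. No such smoothness is available here.

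The Lasso experiment in [18, Tables 1 and 2] suggests that more can be said. Raising $\theta$ from $-0.8$ to $0.7$ reduces the final squared error from $31.5$ to $1.64$. Dividing $\delta$ by sixteen only changes it from $1.64$ to $1.57$. This leads to our question: *Does SPAPC follow a path that is independent of $\delta$, with $\theta$ setting only the speed, and if so, how closely?*

The answer is expressed through the length

$$\ell=G\sqrt{r/\delta}$$

and the effective step $\tau=(1+\theta)r$. If $y^0=x^0$ lies within distance $R$ of a minimizer, we prove that

$$\|x^K-y^K\|\le C\Big(\big[\ell^2R\log(1+K)\big]^{1/3}+\ell\Big). \tag{1.6}$$

The constant is independent of the dimension, and neither strong convexity nor a rank condition is needed. A step-by-step comparison gives only $C\ell\sqrt K$. We also prove a companion bound for the flow. For fixed $r\delta$, it gives an error $O(r^{2/3})$ on bounded time intervals. To our knowledge, both bounds are new even for PAPC.

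Our second main result shows that no deterministic method based on products with $A$ and $A^T$ has a better order. Computing the flow at a fixed time to accuracy $\epsilon$ takes $\Theta(\epsilon^{-3/2})$ products. This is strictly more than the $O(\epsilon^{-1})$ products that suffice for a resolvent [2]. The bound therefore does not follow from lower bounds for linear equations or saddle-point problems [13, 15].

Section 2 collects the tools. Section 3 proves the error estimates, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminaries.

### 2.1. Notation.

The letter $C$ denotes constants that depend only on $\theta$ and on a positive lower bound for $\chi$. Put $P=\delta^{-1}I-rAA^T$ and $\|s\|_P^2=s^TPs$. Condition (1.5) gives

$$0\preceq P\preceq\delta^{-1}I,\quad r\|A\|G\le\ell,\quad \tau<2r,\quad 1-\frac{\tau L_f}2=\theta^2+(1+\theta)\chi>0. \tag{2.1}$$

In particular, $I-\tau\nabla f$ is nonexpansive. The domain of $h^*$ lies in the ball of radius $G$, so $\|s^k\|\le G$ for all $k$.

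We use the following facts from [3]. The flow (1.2) has a unique Lipschitz solution from each initial point, and $\frac d{dt}F(X)=-\|\dot X\|^2$ almost everywhere. The distance from $X(t)$ to each minimizer is nonincreasing, and $X(t)$ converges to a minimizer.

For a convex function $g$, define the Fenchel–Young gap

$$\varepsilon_g(x,u)=g(x)+g^*(u)-\langle u,x\rangle\ge0.$$

It is convex in each argument and vanishes exactly when $u\in\partial g(x)$.

### 2.2. Some lemmas.

**Lemma 2.1.** *If $u'\in\partial g(x)$ and $u\in\operatorname{dom}g^*$, then for every $z$,*

$$\langle u'-u,x-z\rangle=\varepsilon_g(x,u)+\varepsilon_g(z,u')-\varepsilon_g(z,u).$$

*Moreover, $\varepsilon_f(x,u)\ge\|\nabla f(x)-u\|^2/(2L_f)$.*

*Proof.* The identity follows by expansion. For the inequality, test the supremum defining $f^*(u)$ at $x+(u-\nabla f(x))/L_f$ and apply the descent lemma. ∎

We will compare SPAPC with an implicit Euler scheme whose steps are much longer than $\tau$. Fix $Z_0$ and steps $\eta_1,\dots,\eta_J>0$. Let $t_j=\eta_1+\dots+\eta_j$ and

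$$Z_j=Z_{j-1}-\eta_jD_j,\qquad D_j=\nabla f(Z_j)+A^TS_j,\qquad S_j\in\partial h(AZ_j).$$

Let $D_0=\nabla f(Z_0)+A^TS_0$ be the element of least norm in $\partial F(Z_0)$, and put $V=\|D_0\|$. Let $Z(t)$ be the piecewise linear interpolant with $Z(t_j)=Z_j$. Define

$$\Phi_j(x)=F(x)-F(Z_j)-\langle D_j,x-Z_j\rangle=\varepsilon_f(x,\nabla f(Z_j))+\varepsilon_h(Ax,S_j),$$

$$b_j=\frac{\eta_j}2\big(\|D_{j-1}\|^2-\|D_j\|^2\big),\qquad \mathcal E=2\sum_{j=1}^J\eta_jb_j.$$

The next lemma is classical. Parts (i) and (ii) are the argument of [14, 16].

**Lemma 2.2.** *Let $X(0)=Z_0$, and let $x^*$ be a minimizer of $F$. Then:*

1. *$\langle D_{j-1}-D_j,D_j\rangle\ge0$, and $\Phi_j(Z(t))$ is nonincreasing on $[t_{j-1},t_j]$ with values in $[0,b_j]$;*
2. *$\|X(t)-Z(t)\|^2\le\mathcal E$ for $t\le t_J$;*
3. *$\sum_jt_{j-1}^2(\|D_{j-1}\|^2-\|D_j\|^2)\le\|Z_0-x^*\|^2$.*

*Proof.* We have

$$0\le\Phi_j(Z_{j-1})+\Phi_{j-1}(Z_j)=\eta_j\langle D_{j-1}-D_j,D_j\rangle\le b_j.$$

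Since $\Phi_j$ is convex, nonnegative and zero at $Z_j$, this proves (i). On $[t_{j-1},t_j]$,

$$\tfrac12\tfrac d{dt}\|X-Z\|^2\le F(Z)-F(X)+\langle D_j,X-Z\rangle=\Phi_j(Z)-\Phi_j(X)\le b_j,$$

which proves (ii). By the subgradient inequality at $Z_j$, the quantity $\|Z_j-x^*\|^2+2t_j(F(Z_j)-F(x^*))$ decreases in step $j$ by at least $(t_j^2-t_{j-1}^2)\|D_j\|^2$. Summation by parts gives (iii). ∎

### 2.3. An equivalent form of the scheme.

Eliminating $\tilde x$ and $\bar x$ shows that (1.4) is equivalent to

$$\begin{aligned}x^{k+1}&=x^k-\tau\nabla f(x^k)-rA^T(\theta s^k+s^{k+1}),\\ s^{k+1}&\in\partial h\big(Ax^{k+1}-P(s^{k+1}-s^k)\big).\end{aligned} \tag{2.2}$$

## 3. Global error estimates for the SPAPC.

We first compare SPAPC with a moving reference sequence. We then construct references whose multipliers change only rarely.

### 3.1. Contractive properties.

Charging a moving reference for its total variation is an idea from dynamic regret analysis [19]. In the next lemma, only the dual reference is charged in this way.

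**Lemma 3.1.** *Let $z^k$, $u^k\in\operatorname{dom}f^*$ and $w^k\in\operatorname{dom}h^*$ satisfy*

$$z^{k+1}=z^k-\tau u^k-rA^T(\theta w^k+w^{k+1}),\qquad 0\le k<K. \tag{3.1}$$

*Put $\varepsilon_k=\varepsilon_f(z^k,u^k)+\varepsilon_h(Az^k,w^k)$ and $\Lambda=G^{-1}\sum_{k=1}^{K-1}\|w^k-w^{k-1}\|$. Then*

$$\|x^K-z^K\|\le\|x^0-z^0\|+C\ell\sqrt{1+\Lambda}+C\Big(\tau\sum_{k<K}\varepsilon_k\Big)^{1/2}.$$

*Proof.* Define

$$e^k=x^k-z^k+rA^T(s^k-w^k),\qquad \Delta^k=\nabla f(x^k)-u^k+A^T(s^k-w^k).$$

By (2.2) and (3.1), $e^{k+1}=e^k-\tau\Delta^k$.

Fix $k\ge1$. Write $a=\nabla f(x^k)-u^k$, $a'=\nabla f(x^k)-\nabla f(z^k)$ and $\Delta=\Delta^k$. Lemma 2.1, applied to $f$ and $h$, gives $\|a-a'\|^2\le2L_f\varepsilon_k$ and

$$\langle x^k-z^k,\Delta\rangle\ge\frac{\|a\|^2+\|a'\|^2}{2L_f}-\varepsilon_k+\pi_k,\qquad \pi_k=\langle s^k-w^k,P(s^k-s^{k-1})\rangle.$$

Split $2a=a+a'+(a-a')$. Young's inequality then gives

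$$r\langle a,\Delta\rangle\le\frac{\|a\|^2+\|a'\|^2}{2L_f}+\frac{r^2L_f}4\|\Delta\|^2+\frac r2\sqrt{2L_f\varepsilon_k}\,\|\Delta\|.$$

Since $e^k=x^k-z^k+r(\Delta-a)$ and $rL_f<4$, it follows that

$$\langle e^k,\Delta\rangle-\frac\tau2\|\Delta\|^2\ge\frac{r\chi}2\|\Delta\|^2-\frac r2\sqrt{2L_f\varepsilon_k}\,\|\Delta\|-\varepsilon_k+\pi_k\ge\pi_k-(1+\chi^{-1})\varepsilon_k.$$

The left side equals $(\|e^k\|^2-\|e^{k+1}\|^2)/(2\tau)$. Moreover,

$$\begin{aligned}2\pi_k&\ge\|s^k-w^k\|_P^2-\|s^{k-1}-w^k\|_P^2\\&\ge\|s^k-w^k\|_P^2-\|s^{k-1}-w^{k-1}\|_P^2-\frac{4G}\delta\|w^k-w^{k-1}\|.\end{aligned}$$

Summing over $1\le k<K$, we obtain

$$\|e^K\|^2\le\|e^1\|^2+8\ell^2(1+\Lambda)+C\tau\sum_{k<K}\varepsilon_k.$$

For the first step, $e^1=x^0-z^0-\tau(\nabla f(x^0)-u^0)-\theta rA^T(s^0-w^0)$. Nonexpansiveness of $I-\tau\nabla f$ and Lemma 2.1 give

$$\|e^1\|\le\|x^0-z^0\|+2\sqrt{\tau\varepsilon_0}+2\ell.$$

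Finally, $\|x^K-z^K\|\le\|e^K\|+2\ell$. ∎

Taking a saddle point $(x^*,s^*)$ as a constant reference gives

$$\|x^K-x^*\|\le\|x^0-x^*\|+C\ell. \tag{3.2}$$

**Lemma 3.2.** *In the setting of Lemma 2.2, suppose that all $\eta_j$ are multiples of $\tau$ and that $t_J>K\tau$. Then*

$$\|x^K-X(K\tau)\|\le\|x^0-Z_0\|+C\big(\ell\sqrt J+\sqrt{\mathcal E}+rV\big).$$

*Proof.* Let $j(k)$ be the index $j$ with $[k\tau,(k+1)\tau]\subset[t_{j-1},t_j]$. By Lemmas 3.1 and 2.2(ii), it suffices to find a solution of (3.1) with

$$\|z^k-Z(k\tau)\|\le rV,\qquad \Lambda\le2J,\qquad \tau\sum_{k<K}\varepsilon_k\le2\mathcal E+r^2V^2. \tag{3.3}$$

*Case $\theta>0$.* Take

$$z^k=Z(k\tau+r),\qquad w^k=S_{j(k)},\qquad u^k=\frac{\theta\nabla f(Z_{j(k)})+\nabla f(Z_{j(k+1)})}{1+\theta}.$$

Then $z^{k+1}-z^k=-r(\theta D_{j(k)}+D_{j(k+1)})$, which is (3.1). The first two bounds in (3.3) follow from $\|D_j\|\le V$ and $\|S_j\|\le G$.

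Let $j=j(k)$. If $j(k+1)=j$, then $\varepsilon_k=\Phi_j(z^k)\le b_j$. Otherwise $z^k=Z_j+\theta rD_j$ and $\varepsilon_k\le b_j+\Phi_{j+1}(z^k)$. In this case,

$$\Phi_{j+1}(z^k)=\Phi_j(z^k)+\Phi_{j+1}(Z_j)+\theta r\langle D_j-D_{j+1},D_j\rangle\le b_j+2b_{j+1}.$$

Here we used $\theta r\le\eta_{j+1}/2$ and the bound $\langle D_j-D_{j+1},D_j\rangle\le\|D_j\|^2-\|D_{j+1}\|^2$ from Lemma 2.2(i). This case occurs at most once for each $j$. Hence $\tau\sum\varepsilon_k\le4\sum\eta_jb_j=2\mathcal E$.

*Case $\theta\le0$.* Take $z^k=Z(k\tau)$ and $u^k=\nabla f(Z_{j(k)})$. Starting from $(w^0,d^0,\Phi^0)=(S_0,D_0,\Phi_0)$, form the convex combinations

$$(w^{k+1},d^{k+1},\Phi^{k+1})=|\theta|(w^k,d^k,\Phi^k)+(1+\theta)(S_{j(k)},D_{j(k)},\Phi_{j(k)}).$$

Then (3.1) holds. Exponential averaging does not increase total variation, so $\Lambda\le2J$. With $\gamma_k=\Phi^k(z^k)$, convexity gives $\varepsilon_k\le b_{j(k)}+\gamma_k$.

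Let $j=j(k)$. The function $\Phi^k-\Phi_j$ is affine with gradient $D_j-d^k$. By Lemma 2.2(i) and convexity of the squared norm,

$$\Phi^k(z^{k+1})-\gamma_k\le\tau\langle d^k-D_j,D_j\rangle\le\frac\tau2(\|d^k\|^2-\|D_j\|^2)\le\frac r2(\|d^k\|^2-\|d^{k+1}\|^2).$$

Therefore

$$\gamma_{k+1}\le|\theta|\gamma_k+\frac{|\theta|r}2(\|d^k\|^2-\|d^{k+1}\|^2)+(1+\theta)b_j.$$

Sum over $k$, use $\gamma_0=0$ and $\gamma_k\ge0$, and multiply by $r$. This yields $\tau\sum\gamma_k\le(r^2V^2+\mathcal E)/2$, and (3.3) follows. ∎

### 3.2. Distance to the subgradient flow.

**Theorem 3.3.** *Assume (1.5), and let $X$ solve (1.2). Put $V=\operatorname{dist}(0,\partial F(X(0)))$, and suppose that a minimizer lies within distance $R>0$ of $X(0)$. Then, for $K\ge1$ and $t=K\tau$,*

$$\|x^K-X(t)\|\le\|x^0-X(0)\|+C\Big(\big[\ell^2R\log(1+Vt/R)\big]^{1/3}+\ell+rV\Big). \tag{3.4}$$

*Proof.* If $V=0$, use (3.2). Otherwise put

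$$\mathcal L=\log(1+Vt/R),\qquad \nu=(\ell^2\mathcal L/R^2)^{1/3}.$$

The cube root in (3.4) equals $\nu R$. By (3.2), the left side of (3.4) is at most $\|x^0-X(0)\|+2R+C\ell$. This settles the case $\nu>1$.

For $\nu\le1$, choose

$$\eta_j=\tau\big\lceil\nu(R/V+t_{j-1})/\tau\big\rceil,$$

and let $J$ be the first index with $t_J>t$. The numbers $R/V+t_j$ grow by a factor of at least $1+\nu$ per step. Hence $J\le1+2\mathcal L/\nu$, and so $\ell\sqrt J\le\ell+\sqrt2\,\nu R$.

Moreover, $\eta_j^2\le3(\tau^2+\nu^2R^2/V^2+\nu^2t_{j-1}^2)$. Lemma 2.2(iii) gives $\mathcal E\le3\tau^2V^2+6\nu^2R^2$. Now apply Lemma 3.2. ∎

If $\lambda=r\delta$ and $X(0)=x^0$, then $\log(1+a)\le a$ turns (3.4) into

$$\|x^K-X(t)\|\le C\Big((G^2Vt/\lambda)^{1/3}\,r^{2/3}+(G/\sqrt\lambda+V)\,r\Big). \tag{3.5}$$

This also identifies the minimizer that SPAPC selects. Fix the problem, $\theta$ and $\lambda$. Apply (3.5) until $X(t)$ is close to its limit, and apply (3.2) afterwards. It follows that $\sup_k\|x^k-X(k\tau)\|\to0$ as $r\to0$.

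### 3.3. Distance to the proximal gradient method.

The term $rV$ need not be small when $r$ is comparable to $1/L_f$. It disappears if we compare with (1.3) instead.

**Theorem 3.4.** *Assume (1.5). Let $y^k$ be generated by (1.3) with $\tau=(1+\theta)r$ and $y^0=x^0$. If a minimizer $x^*$ lies within distance $R>0$ of $x^0$, then (1.6) holds for all $K\ge1$.*

*Proof.* We begin with a short-time bound. Choose $w^k\in\partial h(Ay^k)$ such that $y^{k+1}=y^k-\tau\nabla f(y^k)-\tau A^Tw^{k+1}$. Then

$$z^k=y^k+\theta rA^Tw^k,\qquad u^k=\nabla f(y^k)$$

satisfy (3.1). We have $\|z^k-y^k\|\le\ell$, so $\tau\varepsilon_k\le\tau L_f\ell^2/2+2\tau G\|A\|\ell\le5\ell^2$. Lemma 3.1 gives

$$\|x^k-y^k\|\le C\ell\sqrt{k+1}. \tag{3.6}$$

Next we recall why (1.3) produces small subgradients. Its iteration map is nonexpansive, so $\|y^k-x^*\|\le R$ and $\rho_k=\|y^k-y^{k-1}\|$ is nonincreasing. For every $x$, convexity and the descent lemma give

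$$2\tau(F(y^k)-F(x))\le\|y^{k-1}-x\|^2-\|y^k-x\|^2+(\tau L_f-1)\rho_k^2. \tag{3.7}$$

With $x=y^{k-1}$, this gives $\rho_k^2\le C\tau(F(y^{k-1})-F(y^k))$. With $x=x^*$ and $k=1$, it gives $2\tau(F(y^1)-F(x^*))\le5R^2$. Thus $\sum\rho_k^2\le CR^2$.

Summing (3.7) with $x=x^*$ now shows that $\tau(F(y^k)-F(x^*))\le CR^2/k$. Consequently $k\rho_{2k}^2\le CR^2/k$. Since

$$(I-\tau\nabla f)(y^{k-1})-(I-\tau\nabla f)(y^k)\in\tau\partial F(y^k),$$

we conclude that

$$\tau\operatorname{dist}(0,\partial F(y^{2k}))\le CR/k. \tag{3.8}$$

Let $k_0=2\lceil(R/\ell)^{2/3}\rceil$. For $K\le k_0$, the theorem follows from (3.6). For $K>k_0$, we compare both methods, from iteration $k_0$ onwards, with the flow starting at $y^{k_0}$.

Theorem 3.3 applies to (1.3) as well. Indeed, (1.3) is (1.4) with the data $(h\circ A,I,\tau,1/\tau,0)$ in place of $(h,A,r,\delta,\theta)$. By (2.1), these data satisfy (1.5), with $2\ell$ in place of $\ell$.

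By (3.6), the initial discrepancy is at most $C((\ell^2R)^{1/3}+\ell)$. By (3.8), we have $(r+\tau)V\le C(\ell^2R)^{1/3}$, and the logarithm in (3.4) is at most $C\log(1+K)$. The triangle inequality completes the proof. ∎

PAPC with steps $(1+\theta)r$ and $\delta/(1+\theta)$ follows the same sequence $y^k$. Up to the error in (1.6), the extrapolation in SPAPC is therefore a change of step size.

## 4. Lower bounds.

Throughout this section, $f=0$.

### 4.1. A lower bound for all deterministic methods.

A *method with $N$ products* is given $h$ and $X(0)$. It adaptively requests $N$ products of $A$ or $A^T$ with vectors of its choice, and then returns a point. All other computation is free.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For every $N\ge1$, there are dimensions $n,m=O(N)$, a convex $1$-Lipschitz function $h$ minimized at $0$, and an initial point such that every deterministic method with $N$ products misses $X(1)$ by at least $cN^{-2/3}$ for some $A$ with $\|A\|\le1$.*

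SPAPC uses two products per iteration. By (3.5), it attains this order for every fixed $\theta\in(-1,1)$ and $r\delta\in(0,1]$.

The proof uses a resisting oracle, as in [13]. It produces two indistinguishable matrices. The first holds $M$ known coordinates fixed, while the second lets them move in most directions. The function $h$ pushes these coordinates one at a time, and each successful push delays the flow. The delays add up over many short intervals, as the errors do in Kiefer's bound for integrating monotone functions [9].

**Lemma 4.2.** *Let $M,N,q\ge1$ be integers, $d=2M+2N$ and $\mu=(q+3)^{-1/2}$. Let $E$ consist of the first $M$ columns of $I_d$. Consider a deterministic method making $N$ queries $v\mapsto(Bv,B^Tv)$. There are matrices $B_0,B_1\in\mathbb R^{d\times d}$ of norm at most $4$ that give it the same answers, and matrices $Y_i,W_i\in\mathbb R^{d\times M}$, such that*

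$$B_iY_i=0,\qquad Y_i^TY_i=\Pi_i,\qquad E=B_i^TW_i+\mu Y_i,\qquad\|W_i\|\le2/\mu. \tag{4.1}$$

*Here $\Pi_0=0$, and $\Pi_1$ is an orthogonal projection of rank at least $M-2N/q$.*

*Proof.* The oracle maintains $T\in\mathbb R^{d\times d}$, three matrices $O,W,U\in\mathbb R^{d\times M}$, and a subspace $\mathcal F\subset\mathbb R^M$. Initially $T=0$, $O=W=U=E$ and $\mathcal F=\mathbb R^M$. It keeps $O\mathcal F$ orthogonal to all past queries, keeps $T^TT$ an orthogonal projection, and preserves

$$\begin{gathered}O^TO=O^TW=I,\qquad TO=0,\\ (I-T)W=E,\qquad(I-T)U=W,\qquad(I-T)^TW=O.\end{gathered} \tag{4.2}$$

The last two relations imply $O^TU=W^TW$.

*Answering a query $v$.* If the projection of $O^Tv$ onto $\mathcal F$ is nonzero, let $a$ be its normalization and put $b=a+W^TWa$. Choose a unit vector $\phi$ orthogonal to the columns of $E$, to all previously chosen vectors $\phi$, and to all queries including $v$. Update simultaneously

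$$\begin{aligned}T&\leftarrow T+\phi(Oa)^T,& O&\leftarrow O(I-aa^T)+\phi a^T,\\ W&\leftarrow W+\phi a^T,& U&\leftarrow U+\phi b^T.\end{aligned}$$

The old matrices $T,T^T,O^T,W^T,U^T$ all annihilate $\phi$, so substitution verifies (4.2). The matrix $T^TT$ gains the term $(Oa)(Oa)^T$ and remains a projection. The new space $O\mathcal F$ is orthogonal to $v$ and to all earlier queries.

Whether or not an update was made, answer with $B=I-T^T$. Earlier answers remain valid, because $\phi$ and the old vector $Oa$ are orthogonal to earlier queries.

*Shrinking $\mathcal F$.* The matrix $\Gamma=W^TW-I=\sum aa^T$ leaves $\mathcal F$ invariant. After each answer, retain only those eigenspaces of $\Gamma|_{\mathcal F}$ whose eigenvalues are less than $q$. Later updates do not affect the discarded directions. Hence $\Gamma\preceq(q+1)I$, all eigenvalues of $\Gamma$ on $\mathcal F^\perp$ are at least $q$, and every $b$ has norm at most $q+2$. Since $\operatorname{tr}\Gamma\le N$, we have $\dim\mathcal F^\perp\le N/q$.

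*The two matrices.* At the end, $U^TU-I=\sum bb^T$ has at most $N/q$ eigenvalues above $q(q+2)^2$. Intersect $\mathcal F$ with the sum of its other eigenspaces, and let $\Pi=\Pi_1$ be the projection onto the result. Then

$$\operatorname{rank}\Pi\ge M-2N/q,\qquad \|W\|\le\mu^{-1},\qquad\|U\Pi\|\le\mu^{-3}.$$

Take $B_0=I-T^T$, $W_0=W$ and $Y_0=0$. Choose $Q\in\mathbb R^{d\times M}$ with orthonormal columns orthogonal to $E$, to all vectors $\phi$ and to all queries. The matrix

$$\Omega=(\mu^{-2}I-\Pi W^TW\Pi)^{1/2}\succeq I$$

commutes with $\Pi$. Define

$$B_1=B_0-QQ^T-O\Pi\Omega^{-1}Q^T,\qquad Y_1=\mu(W+Q\Omega)\Pi,\qquad W_1=W-\mu^2U\Pi.$$

The norm bounds follow at once. Every query satisfies $Q^Tv=0$ and $\Pi O^Tv=0$, so the two matrices give the same answers. The relations $B_1W=O$ and $B_1Q=-O\Pi\Omega^{-1}$ give $B_1Y_1=0$. The definition of $\Omega$ gives $Y_1^TY_1=\Pi$. Finally,

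$$B_1^TW_1=E-\mu^2W\Pi-\mu^2Q\Omega^{-1}(\mu^{-2}I-\Pi W^TW\Pi)\Pi=E-\mu Y_1.\qquad∎$$

*Proof of Theorem 4.1.* Let $p=\max\{p_0,\lceil N^{1/3}\rceil\}$, where $p_0$ is a sufficiently large absolute integer. Apply Lemma 4.2 with $M=p^2$ and $q=16p$. Put

$$\sigma=\mu^2,\qquad\omega=\frac1{40M},\qquad c_j=1-(20j-10)\omega\quad(1\le j\le M).$$

Then $6\sigma^2<\omega$ and $\operatorname{rank}\Pi_1\ge7M/8$. Let $H(\xi)=\xi^2/2$ for $|\xi|\le1$ and $H(\xi)=|\xi|-1/2$ otherwise. For $\xi\in\mathbb R$, $a\in\mathbb R^M$ and $b,y\in\mathbb R^d$, define

$$\psi(\xi,a)=\max\Big\{H(\xi),\ \max_j\big(c_j\xi-\tfrac12c_j^2+2\omega^2+a_j\big)\Big\}+\tfrac12\|a\|,$$

$$h(\xi,a,b)=\psi(\xi,\mu a)+3\|b\|,\qquad A_i(\xi,y)=(\xi,E^Ty,B_iy),\qquad X(0)=(1,0).$$

The function $h$ is independent of the method, is minimized at $0$, and is $4$-Lipschitz. Also $\|A_i\|\le5$. A product with $A_i$ or $A_i^T$ needs one query to $B_i$, so the method returns the same point for $i=0$ and $i=1$.

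*Step 1: reduction of the flow.* Let $(\xi,z)$ be the flow of $\Psi(\xi,z)=\psi(\xi,\sigma z)$ on $\mathbb R\times\operatorname{ran}\Pi_i$, starting at $(1,0)$. Then

$$(\dot\xi,\dot z)=-(g_0,\sigma\Pi_ig),\qquad(g_0,g)\in\partial\psi(\xi,\sigma z),\qquad\|g\|\le3/2.$$

By (4.1), $A_i(\xi,Y_iz)=(\xi,\mu z,0)$. Since $\|\mu W_ig\|\le3$, the vector $(g_0,\mu g,-\mu W_ig)$ is a subgradient of $h$ at this point. Its image under $A_i^T$ is $(g_0,\sigma Y_ig)=-(\dot\xi,Y_i\dot z)$. Hence $X=(\xi,Y_iz)$.

*Step 2: description of the reduced flow.* Suppose that $\sigma\|z\|\le\omega^2$ up to some time. The $j$th affine term exceeds $\xi^2/2$ by

$$2\omega^2+\sigma z_j-\tfrac12(\xi-c_j)^2.$$

It is therefore inactive outside the window $|\xi-c_j|\le3\omega$. It is the only active term in the core $|\xi-c_j|\le\omega$. The windows lie in $(1/2,1)$ and are separated by gaps of length $14\omega$.

Consequently $-\dot\xi\in[1/2,1]$ while $\xi\ge1/2$, and $\dot\xi=-\xi$ afterwards. Throughout, $|\dot\xi+\xi|\le3\omega$.

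Crossing a window takes time at most $12\omega$, during which $\|z\|$ grows at rate at most $\sigma/2$. Crossing a gap takes time at least $14\omega$, during which $\|z\|$ decreases at rate $\sigma/2$ until it vanishes. Thus $z=0$ on entry to each window, and

$$\sigma\|z\|\le6\sigma^2\omega<\omega^2.$$

By continuity, this description holds on all of $[0,1]$. All windows are crossed by time $1$, and $\xi\ge\frac12e^{-1/2}>\frac14$.

*Step 3: the delay.* Put $\rho=\Psi(\xi,z)-\xi^2/2\in[0,4\omega^2]$ and $\zeta=\dot\xi+\xi$. The energy identity gives $\dot\rho=\xi\zeta-\zeta^2-\|\dot z\|^2$. Hence

$$1+\log\xi(1)=\int_0^1\frac{\dot\rho+\zeta^2+\|\dot z\|^2}{\xi^2}\,dt=\int_0^1\frac{\|\dot z\|^2}{\xi^2}\,dt+O(\omega^2). \tag{4.3}$$

For the last equality, we integrated $\dot\rho\,\xi^{-2}$ by parts and used that $\xi^{-2}$ is monotone and at most $16$.

For $i=0$, we have $z\equiv0$. For $i=1$, the coordinate vectors $e_j$ satisfy $\sum_j(1-\|\Pi_1e_j\|^2)\le M/8$. Thus at least $M/2$ indices have $\|\Pi_1e_j\|\ge3/4$. In each corresponding core,

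$$\|\dot z\|\ge\sigma\big(\|\Pi_1e_j\|-\tfrac12\big)\ge\sigma/4$$

for a time of at least $2\omega$. Therefore $\int_0^1\|\dot z\|^2dt\ge\sigma^2/640$.

We have $\sigma^2\ge(19p)^{-2}$ and $\omega^2=O(p^{-4})$. By (4.3), the two values of $\xi(1)$ differ by at least $c'p^{-2}$ for an absolute $c'>0$. The common output misses one of them by at least half this amount.

Finally, replace $A_i$ by $A_i/5$ and $h$ by $h(100\,\cdot)/400$. This gives the required normalization, and the flows become $X/20$. ∎

### 4.2. The order 2/3 in one primal dimension.

For SPAPC itself, high dimension is not needed.

**Proposition 4.3.** *Fix $\theta\in(-1,1)$ and $r\delta\in(0,1]$, and let $\tau=1/K$. There are problems with $A=(1,0,0)^T$, $G=\sqrt5$, $V\le2$ and $X(0)=x^0$ such that, as $K\to\infty$,*

$$X(1)-x^K=\big(\tfrac18+o(1)\big)(4\tau/\delta)^{1/3}.$$

*Proof.* Put $\eta=(4\tau/\delta)^{1/3}$ and $\gamma=\tau/2-r$, so that $\tau$ and $\gamma$ are $o(\eta)$. Let $w(v)=(\cos(v/\eta),\sin(v/\eta))$. For $(y,y')\in\mathbb R\times\mathbb R^2$, define

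$$h(y,y')=\max\Big\{-1,\ \max_{1/2\le v\le2}\big[vy-\tfrac16(v+\gamma)^3+\langle w(v),y'\rangle\big]\Big\}.$$

For $0\le k\le K$, set $v_k=2-k\tau$ and

$$s^k=(v_k,w(v_k)),\qquad x^k=\tfrac12(v_k+\gamma)^2-\Delta,\qquad\Delta=(\delta^{-1}-r)\tau+\frac{\sin(\tau/\eta)}{\delta\eta}.$$

Then $x^{k+1}-x^k=-\tau v_k+r\tau$, which is the first line of (2.2).

At $(y,y')=Ax^k-P(s^k-s^{k-1})$, the choice of $\Delta$ makes the expression in square brackets stationary at $v_k$. For large $K$, its value there is positive, and its second derivative is everywhere at most $-\frac12-\gamma+\tau/(\delta\eta^3)<0$. This proves the second line of (2.2), so these are the SPAPC iterates.

Along the flow, $F'(X)=\sqrt{2X}-\gamma$. Hence $\frac d{dt}\sqrt{2X}=-1+O(\tau)$ on $[0,1]$. Since $\Delta\sim\eta/4$ and $\sqrt{2x^0}=2-\Delta/2+o(\eta)$, we obtain

$$X(1)=\tfrac12-\tfrac12\Delta+o(\eta),\qquad x^K=\tfrac12-\Delta+o(\eta).\qquad∎$$

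### 4.3. The logarithm is necessary.

**Proposition 4.4.** *Fix $\theta\in(-1,1)$ and $r,\delta,G>0$. For every $n$, there are a problem in $\mathbb R^n$ satisfying (1.5), with $R=G\sqrt{n\tau/\delta}/8$, and an index $K\le C2^n$ such that*

$$\|x^k-y^k\|\ge R/2,\qquad\|x^k-X(k\tau)\|\ge R/2\qquad\text{for all }k\ge K.$$

Here $\ell^2R\log(1+K)\le CR^3$ and $R/\ell\to\infty$ as $n\to\infty$. Thus the logarithm in (1.6) cannot be replaced by any function of slower growth.

*Proof.* Let $h(y)=G\|y_+\|$. Then $\mathrm{Prox}_{\delta h^*}$ is the projection onto $\{s\ge0:\|s\|\le G\}$. For a small constant $\beta=\beta(\theta)>0$, put

$$\omega_i=2^{-i}\beta,\quad A=\frac{\operatorname{diag}(\omega_1,\dots,\omega_n)}{\sqrt{\tau\delta}},\quad\alpha=\frac G8\sqrt{\tau/\delta},\quad x^0=\alpha\mathbf 1,\quad s^0=0.$$

First omit the constraint $\|s\|\le G$, so that the coordinates decouple. The variables $u=(x_i+rA_{ii}s_i)/\alpha$ and $v=8s_i/G$ start at $(1,0)$ and satisfy

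$$u^{k+1}=u^k-\omega_iv^k,\qquad v^{k+1}=\big(v^k+\omega_iu^k-(1+r/\tau)\omega_i^2v^k\big)_+.$$

Without the positive part, this is a consistent linear scheme for a rotation. Its solution is $(\cos k\omega_i,\sin k\omega_i)+O(\beta)$ for $k\omega_i\le4$.

For small $\beta$, we have $v^k>0$ when $0<k\omega_i\le1$, because $u^k>0$ there. The approximation then shows that $v^k$ first returns to zero at an index with $3<k\omega_i\le4$, and that $u^k\le-1/2$ at this index. From then on, $v^k=0$ and $x_i^k\le-\alpha/2$.

Since $u^k\le1$, we always have $v^k\le k\omega_i$. Consequently

$$\|s^k\|\le\frac G8\sum_{i:\,k\omega_i\le4}k\omega_i\le G.$$

The omitted constraint is therefore satisfied, and these are the SPAPC iterates. For $k\ge K=\lceil4/\omega_n\rceil$, all coordinates of $x^k$ are at most $-\alpha/2$.

The flow and (1.3) remain in the nonnegative orthant, because the $i$th component of every subgradient of $F$ vanishes where $x_i<0$. Both distances are thus at least $\alpha\sqrt n/2=R/2$. ∎

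## 5. Conclusion.

For a Lipschitz nonsmooth term, SPAPC follows the exact proximal gradient method with step $(1+\theta)r$. The extrapolation parameter sets the speed, and the dual step enters only through the deviation bound (1.6). As an integrator for the subgradient flow, the unmodified method has order $2/3$, which is the best possible for deterministic methods that access $A$ through products. The estimates are worst-case bounds with unoptimized constants, so they explain the experiments of [18] only qualitatively. We do not know whether randomized methods can achieve a higher order.
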